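\documentclass[10pt]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[1]{\langle #1 \rangle}
\renewcommand{\S}[1]{\mathcal{#1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Mean Partitions of Higher Order and the Contraction of Diversity in Consensus Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample of partitions can have several mean partitions. One may then average the means, average the resulting means, and so on. In general metric spaces this process can cycle forever. We show that for partitions with $\ell$ clusters it always converges to a single partition. The reason is a contraction inequality: the variation of the mean partition set is at most $\kappa_\ell$ times the variation of the sample, where the best constant satisfies $\kappa_\ell = 1-\Theta(\ell^{-2})$ and $\kappa_2 = 1/2$. No assumption on the sample is needed. The limit is reached in finitely many steps unless it has two identical clusters. Its loss can exceed the root mean square loss of the sample by a factor of order $\ell$, or $\sqrt{\ell}$ for a hard ground-truth, and by no more.
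\end{abstract}

\section{Introduction}

Consensus clustering summarizes several clusterings of one data set by a single partition \cite{Strehl2002}. A common summary is the mean partition, which minimizes the average squared distance to the given clusterings \cite{Dimitriadou2002,JainMPT}. Because clusters carry no labels, there can be several equally good ways of matching them, and hence several mean partitions.

\subsubsection*{\textmd{Means of Means.}}
Jain \cite{JainCJT} argued that control over the quality of a consensus requires limiting the diversity of the set of mean partitions. As a possible remedy for a diverse set, he suggested averaging that set once more. He called the results mean partitions of second order, remarked that sets of higher order may stay diverse, and left the matter to experiments.

This raises a question that appears to be unstudied: \emph{how much diversity does one round of averaging remove, and where does the process lead?} The metric axioms alone promise no progress. On a circle with the arc-length metric, the means of the north and south points are the east and west points, and conversely. Partition spaces contain similar configurations, so it is not clear that they behave better.

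\subsubsection*{\textmd{Contribution.}}
Our main result is that each round removes at least a fraction of order $\ell^{-2}$ of the diversity, and that this order is optimal. The fraction depends neither on the number of data points nor on the size or location of the sample. For two clusters we find the exact fraction, which is one half. The inequality extends to the orbit space of any finite orthogonal group.

It follows that every sample has a canonical limit partition. The sets of higher order can indeed stay diverse in the qualitative sense of \cite{JainCJT}, but only if clusters coalesce in the limit. Finally, we determine up to constant factors how much accuracy the process can lose.

\subsubsection*{\textmd{Structure of the Paper.}}
Section 2 reviews related work and Section 3 fixes notation. Section 4 states the contraction and convergence theorems. Section 5 treats the loss, and Section 6 closes with an open problem. The appendix contains the proofs.

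\section{Background and Related Work}

\subsection{Non-Unique Means}

Most work on non-uniqueness gives conditions that exclude it. The mean partition is unique if the sample lies in an open asymmetry ball \cite{JainHom}. The same article asks when two different means are similar, and bounds their distance in terms of the sample partitions that they label differently.

For finite orthogonal group actions, Mixon, Needham, and Willey \cite{Mixon2026} prove that Fr\'echet means are unique for generic data and NP-hard to compute, and they give certificates of optimality. Generic uniqueness does not cover samples of hard partitions, which come from a finite set. Huckemann and Lytchak \cite{Huckemann2026} study the density of distributions with unique and with non-unique means. Limit theorems for sets of means \cite{Evans2020,JainAsym} let the sample size grow. Here the sample is fixed and arbitrary, and the order of the mean grows.

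For arbitrary samples, two elementary bounds hold in every metric space: the diameter bound that follows from \eqref{eq:triangle} below, and the non-strict inequality \eqref{eq:trivial}. We know of no earlier result that gives a strict contraction in partition or orbit spaces.

\subsection{Iterated Centers}

Obtaining one point by repeatedly passing to a set of centers goes back to Brodskii and Milman \cite{Brodskii1948}, who used Chebyshev centers of convex sets. Iterated averaging also yields canonical barycenters in non-positively curved spaces \cite{EsSahib1999,Navas2011} and extends means to more arguments \cite{Lawson2006}. These averaging constructions start from a single-valued, nonexpansive mean. The mean partition is set-valued and can jump under small perturbations of the sample, so a different argument is needed.

\section{Partition Spaces and their Means}

Throughout, there are $m$ data points and $\ell \geq 2$ clusters. The framework is that of \cite{JainCJT}.

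\subsection{Partitions}

Let $\S{X}$ be the convex set of matrices in $[0,1]^{\ell \times m}$ whose columns sum to one. The rows $\vec{x}_1, \ldots, \vec{x}_\ell$ of $\vec{X} \in \S{X}$ are its clusters. A \emph{partition} is an orbit $X = \{\vec{PX} : \vec{P} \in \Pi\}$ under the group $\Pi$ of $(\ell\times\ell)$-permutation matrices. The elements of the orbit are its \emph{representations}. A partition is \emph{hard} if all entries are $0$ or $1$. With the Frobenius norm, the set $\S{P}$ of partitions is a compact metric space under
\[
\delta(X,Y) = \min_{\vec{P} \in \Pi} \norm{\vec{X} - \vec{PY}}.
\]
Two matrices are in \emph{optimal position} if the identity attains this minimum. We use both notions for arbitrary real $(\ell \times m)$-matrices as well.

The \emph{degree of asymmetry} of $Z$ is $\alpha_Z = \min_{\vec{P} \neq \vec{I}} \norm{\vec{Z} - \vec{PZ}}$. It is positive exactly when the clusters of $Z$ are pairwise distinct, and then $Z$ is called \emph{asymmetric}. A set is \emph{homogeneous} if it lies in the open ball of radius $\alpha_Z/4$ around some $Z$, and \emph{diverse} otherwise.

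\subsection{Fr\'echet Functions and Diversity}

All distributions in this article have finite support. We identify a sample with its empirical distribution. The \emph{Fr\'echet function} and the \emph{variation} of a distribution $Q$ on $\S{P}$ are
\[
F_Q(Z) = \E_{X \sim Q}\, \delta(X,Z)^2, \qquad V(Q) = \min_{Z \in \S{P}} F_Q(Z).
\]
The minimizers form the \emph{mean partition set} $\S{F}(Q)$. The triangle inequality gives
\begin{equation}\label{eq:triangle}
\delta(A,B) \leq \sqrt{F_Q(A)} + \sqrt{F_Q(B)}.
\end{equation}
In particular, $\diam \S{F}(Q) \leq 2\sqrt{V(Q)}$.

The next lemma is standard. Its second assertion contains the Mean Partition Theorem for global minima \cite{Dimitriadou2002,JainMPT} and the fact that all means have equal norm (see \cite{Mixon2026}, Lemma 2.5).

\begin{lemma}\label{lem:mean}
Let $\vec{A} \in \R^{\ell \times m}$ and $X \sim Q$. Choose $\vec{X} \in X$ in optimal position with $\vec{A}$. Then
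\[
F_Q(\vec{A}) \geq V(Q) + \norm{\vec{A} - \E\vec{X}}^2.
\]
If $\vec{A}$ represents a mean partition, then $\vec{A} = \E \vec{X}$ and $\norm{\vec{A}}^2 = \E\norm{\vec{X}}^2 - V(Q)$.
\end{lemma}

Indeed, $F_Q(\vec{A}) = \E\norm{\vec{X} - \E\vec{X}}^2 + \norm{\vec{A} - \E\vec{X}}^2$, and the first term is at least $V(Q)$ because $\E\vec{X} \in \S{X}$. The lemma shows that $\S{F}(Q)$ is finite. It also shows that $F_Q \geq V(Q)$ on all real matrices, including those that represent no partition.

We measure diversity by the variation. The other measure in \cite{JainCJT} is $G(Q) = \E\,\delta(X,X')^2$ for independent $X, X' \sim Q$. Clearly $V(Q) \leq G(Q)$, and putting $X$ and $X'$ in optimal position with one mean gives $G(Q) \leq 2V(Q)$. Thus our convergence rates apply to both measures.

\section{The Contraction Theorem}

\subsection{The General Setting}

Let $R$ be any distribution supported on $\S{F}(Q)$, and let $X \sim Q$ and $Y \sim R$ be independent. Exchanging the order of summation gives
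\begin{equation}\label{eq:trivial}
V(R) \leq \E\, F_R(X) = \E\, F_Q(Y) = V(Q).
\end{equation}
The example on the circle attains equality. We define $\kappa_\ell$ as the least number such that
\[
V(R) \leq \kappa_\ell\, V(Q)
\]
holds for all $m$, all distributions $Q$ on $\S{P}$, and all distributions $R$ on $\S{F}(Q)$.

\subsection{Contraction of Diversity}

\begin{theorem}[Contraction Theorem]\label{thm:contraction}
We have $\kappa_2 = 1/2$, and for every $\ell \geq 2$,
\[
\cos^2\frac{\pi}{2\ell} \;\leq\; \kappa_\ell \;\leq\; 1 - \frac{1}{10^{6}\,\ell^{2}}.
\]
In particular, $1 - \kappa_\ell = \Theta(\ell^{-2})$.
\end{theorem}

The constant $10^6$ is not optimized. The idea of the upper bound is as follows. If \eqref{eq:trivial} is almost an equality, then a typical sample partition is almost a mean of $R$. Neither a mean nor an almost-mean can deviate much from a reference partition on clusters where the other distribution deviates little, because resetting these clusters would improve it. This lets us divide the clusters into blocks of controlled diameter that optimal matchings rarely leave. A summation by parts then bounds $V(Q)$ by a multiple of $\ell^2\,(V(Q) - V(R))$.

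The same inequality holds for other unlabeled objects.

\begin{corollary}\label{cor:orbit}
Let a finite group $\Gamma$ of order at least two act orthogonally on $\R^d$. In $\R^d/\Gamma$ with the quotient metric, every distribution $R$ on the Fr\'echet means of a distribution $Q$ satisfies $V(R) \leq (1 - 10^{-6}|\Gamma|^{-2})\,V(Q)$.
\end{corollary}

\subsection{Mean Partitions of Higher Order}

Let $Q_0$ be a sample. For $k \geq 1$, put $\S{F}^{(k)} = \S{F}(Q_{k-1})$ and let $Q_k$ be the uniform distribution on $\S{F}^{(k)}$. The elements of $\S{F}^{(k)}$ are the \emph{mean partitions of order $k$}. We write $F_k = F_{Q_k}$ and $V_k = V(Q_k)$.

\begin{theorem}\label{thm:limit}
Let $T_k = \kappa_\ell^k\, V_0/(1-\kappa_\ell)$. For every sample there is a partition $M_\infty$ such that the following holds for all $k \geq 0$:
\begin{enumerate}
\item $V_k \leq \kappa_\ell^k\, V_0$.
\item $\delta(M, M_\infty) \leq 2\sqrt{T_k}$ for all $M \in \S{F}^{(k+1)}$.
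\item If $64\,T_k < \alpha_{M_\infty}^2$, then $\S{F}^{(k+1)}$ is homogeneous and $\S{F}^{(k+2)} = \{M_\infty\}$.
\end{enumerate}
Hence the process reaches $M_\infty$ in finitely many steps, or $M_\infty$ has two identical clusters.
\end{theorem}

We call $M_\infty$ the \emph{limit partition}. Its definition involves no breaking of ties. The next example shows that the process need not stop, even for two hard partitions.

\begin{proposition}\label{prop:ring}
Arrange $2\ell$ data points on a ring. Let the sample consist of the two hard partitions into pairs of neighbors. Then every $\S{F}^{(k)}$ has exactly two elements and is diverse. Moreover,
\[
\lim_{k \to \infty} \frac{V_{k+1}}{V_k} = \cos^2\frac{\pi}{2\ell},
\]
and all membership values of $M_\infty$ equal $1/\ell$.
\end{proposition}

This confirms the remark in \cite{JainCJT} and gives the lower bound in Theorem \ref{thm:contraction}. For $\ell = 2$, the first round is the known example of two orthogonal vectors modulo sign (\cite{Mixon2026}, Example 2.4).

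\section{Implications for Quality}

\subsection{Estimation Error}

Let $X_*$ be a ground-truth partition and let $L(X) = \delta(X, X_*)$ be the loss. Following \cite{JainCJT}, the worst-case loss $L^*(\S{F})$ of a set $\S{F}$ is the largest loss of its elements. It splits into the smallest loss, called the approximation error, and the remainder, called the estimation error. We compare these errors with the root mean square loss of the sample,
\[
\lambda = \sqrt{F_0(X_*)} \;\geq\; \sqrt{V_0}.
\]
The estimation error of a set is at most its diameter. By \eqref{eq:triangle} and Theorem \ref{thm:limit}, the estimation error of $\S{F}^{(k+1)}$ is therefore at most $2\kappa_\ell^{k/2}\lambda$. It vanishes geometrically for every sample.

\subsection{Approximation Error}

In the limit only the approximation error is left. An ordinary mean partition has loss at most $2\lambda$ by \eqref{eq:triangle}. The next theorem says how far further averaging can move away from the ground-truth.

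\begin{theorem}\label{thm:loss}
For every sample and every $k \geq 1$:
\begin{enumerate}
\item $L^*(\S{F}^{(k)}) \leq \big(1 + \min\{\sqrt{k},\, 10^3\ell\}\big)\,\lambda$.
\item If $X_*$ is hard, then $L^*(\S{F}^{(k)}) \leq 16\sqrt{\ell}\,\lambda$.
\end{enumerate}
Both orders in $\ell$ are optimal. For every $\ell \geq 2$ there is an instance with $L(M_\infty) \geq (\sqrt{2}/\pi)\,\ell\,\lambda > 0$. There is also an instance with a hard sample and a hard ground-truth such that $L(M_\infty) \geq \frac12\sqrt{\ell-1}\,\lambda > 0$.
\end{theorem}

In the hard instance, the ensemble asks for one cluster fewer than there are data points. Each sample partition misplaces at most two points, yet the limit partition treats all points alike. Thus repeated averaging always removes the ambiguity of a consensus, but it can remove the cluster structure along with it.

\section{Conclusion}

Passing from a sample to its mean partition set contracts diversity by a factor $1 - \Theta(\ell^{-2})$ in the worst case. Mean partitions of higher order therefore converge geometrically, and the worst-case loss of their limit is known up to constant factors. The results concern exact means and make no claim about efficient computation. The exact value of $\kappa_\ell$ remains open for $\ell \geq 3$. We conjecture that the ring is extremal, that is, $\kappa_\ell = \cos^2(\pi/(2\ell))$.

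\begin{appendix}
\small

\section{Proof of Theorem \ref{thm:contraction}}

The lower bound follows from Proposition \ref{prop:ring}, which is proved in Appendix \ref{app:ring}.

\subsection{The Upper Bound}\label{app:upper}

Part 2 is the covering argument behind the Hardy--Littlewood maximal inequality. Parts 3--6 borrow the pattern of energy comparison from the regularity theory of variational problems. Parts 7 and 8 assemble the bound.

\paragraph*{\textbf{1}}
Put $V = V(Q)$ and $\Delta = V - V(R)$. By \eqref{eq:trivial} we may assume $V > 0$. Let $X \sim Q$ and $Y \sim R$ be independent. The excess $g(X) = F_R(X) - V(R)$ is non-negative and satisfies $\E\, g(X) = \Delta$.

Fix a representation $\vec{Z}$ of a mean partition of $Q$. For each partition in the support of $Q$ or $R$, fix a representation in optimal position with $\vec{Z}$. We call these matrices \emph{aligned} and write $\vec{X}$ and $\vec{Y}$ for those of $X$ and $Y$. Then $\E\norm{\vec{X} - \vec{Z}}^2 = V$, and $\norm{\vec{Y} - \vec{Z}}^2 \leq 4V$ by \eqref{eq:triangle}. Hence the weights
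\[
w_i = \E\norm{\vec{x}_i - \vec{z}_i}^2 + \E\norm{\vec{y}_i - \vec{z}_i}^2 + V/\ell \qquad (1 \leq i \leq \ell)
\]
sum to at most $6V$. We set
\[
\theta = 2^{-6}, \qquad \varepsilon = 2^{-14}, \qquad H = 24V/\varepsilon.
\]
For $h \in \R^\ell$ and $s \geq 0$ let $I(s) = \{i : |h_i| \leq s\}$. We call $h$ a \emph{cut} if
\begin{align}
|h_i - h_j| &\leq \norm{\vec{z}_i - \vec{z}_j}^2 && \text{for all } i, j, \label{eq:C1}\\
\textstyle\sum_{i \in I(s)} w_i &\leq \varepsilon s && \text{for all } s \geq 0. \label{eq:C2}
\end{align}
Taking $s = |h_i|$ shows that a cut satisfies
\begin{equation}\label{eq:gap}
|h_i| \geq \frac{V}{\varepsilon \ell} = \frac{H}{24\ell} > 0 \qquad \text{for all } i.
\end{equation}

\paragraph*{\textbf{2}}
Let $\rho$ be the shortest-path distance in the complete graph on $\{1, \ldots, \ell\}$ with edge lengths $\norm{\vec{z}_i - \vec{z}_j}^2$. We show that for each index $k$ there is a $\tau_k \in [0,H]$ such that
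\[
h^k_i = \rho(k,i) - \tau_k
\]
defines a cut. Condition \eqref{eq:C1} holds for every choice of $\tau_k$.

Let $w$ be the measure on $\R$ that places mass $w_i$ at $\rho(k,i)$ for each $i$. Suppose \eqref{eq:C2} fails for every choice in $[0,H]$. Then every point of $[0,H]$ is the center of an open interval $J$ of length $|J| < 2w(J)/\varepsilon$. In a minimal finite subcover, no real number lies in three intervals. Summing over this subcover gives
\[
H \leq \sum |J| < \frac{2}{\varepsilon} \cdot 2 \cdot 6V = H,
\]
a contradiction.

\paragraph*{\textbf{3}}
In Parts 3--6 we fix a cut $h$. For an aligned matrix $\vec{A}$ define
\[
e_{A}(s) = \sum_{i \in I(s)} \norm{\vec{a}_i - \vec{z}_i}^2, \qquad r_{A} = \max\{s \geq 0 : e_{A}(s) \geq \theta s\}.
\]
The function $e_A$ is bounded, non-decreasing, and right-continuous. Hence the maximum exists, and
\begin{equation}\label{eq:radius}
e_A(r_A) = \theta r_A, \qquad e_A(s) \leq \theta s \quad \text{for all } s \geq r_A.
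\end{equation}

Let $\vec{A}$ and $\vec{B}$ be aligned, and let $\sigma$ be a permutation with $\delta(\vec{A},\vec{B})^2 = \sum_i \norm{\vec{a}_i - \vec{b}_{\sigma i}}^2$. We claim that for every $s \geq \max\{r_A, r_B\}$ there is a $t \in [s, 2s]$ such that $I(t)$ is $\sigma$-invariant and
\begin{equation}\label{eq:local}
\sum_{i \in I(t)} \norm{\vec{a}_i - \vec{b}_{\sigma i}}^2 \leq 4\theta t, \qquad \sum_{i \in I(t)} \norm{\vec{z}_i - \vec{z}_{\sigma i}}^2 \leq 16\theta t.
\end{equation}
Take the least $t \geq s$ for which $I(t)$ is invariant. It exists because $I(\cdot)$ is a right-continuous step function that eventually contains all indices. Replacing $\sigma$ by the identity on $I(t)$ cannot lower the cost. So the first sum is at most $2e_A(t) + 2e_B(t) \leq 4\theta t$. The second bound follows from Minkowski's inequality applied to
\[
\vec{z}_i - \vec{z}_{\sigma i} = (\vec{z}_i - \vec{a}_i) + (\vec{a}_i - \vec{b}_{\sigma i}) + (\vec{b}_{\sigma i} - \vec{z}_{\sigma i}).
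\]
For each $u \in [s,t)$ the set $I(u)$ is not invariant, so $|h_i| \leq u < |h_{\sigma i}|$ for some $i \in I(t)$. Thus the intervals $[\,|h_i|, |h_{\sigma i}|\,)$ with $i \in I(t)$ cover $[s,t)$. By \eqref{eq:C1} and \eqref{eq:local} we get $t - s \leq 16\theta t = t/4$. Hence $t \leq 2s$, and the claim follows.

\paragraph*{\textbf{4}}
Call an index $i$ \emph{crossing} if $h_i h_{\sigma i} < 0$. Put $s_0 = \max\{r_A, r_B\}$. Every crossing index lies in $I(s_0)$. Otherwise Part 3 with $s = |h_i|$ would give
\[
|h_i| < |h_i - h_{\sigma i}| \leq \norm{\vec{z}_i - \vec{z}_{\sigma i}}^2 \leq 32\theta\,|h_i| = |h_i|/2.
\]
Now Part 3 with $s = s_0$ and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:crossing}
\sum_{i \text{ crossing}} \norm{\vec{a}_i - \vec{b}_{\sigma i}}\,\norm{\vec{z}_i - \vec{z}_{\sigma i}} \leq 8\theta t \leq 16\theta \max\{r_A, r_B\}.
\end{equation}

\paragraph*{\textbf{5}}
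Let $D$ be one of the distributions $Q$ and $R$, and let $\vec{B}$ be the aligned representation of $B \sim D$. We show that every aligned $\vec{A}$ satisfies
\begin{equation}\label{eq:repair}
F_D(\vec{A}) - V(D) \;\geq\; \tfrac12\theta r_A - 8\theta\, \E\big[r_B\, \I\{r_B > r_A\}\big],
\end{equation}
where $\I$ is the indicator function.

Write $r = r_A$. Obtain $\vec{A}'$ from $\vec{A}$ by replacing $\vec{a}_i$ with $\vec{z}_i$ for all $i \in I(r)$. This matrix does not depend on $\vec{B}$. For a given $\vec{B}$, take $\sigma$ and $t$ from Part 3 with $s = \max\{r, r_B\}$, and put $\alpha = e_A(t)$ and $\beta = e_B(t)$.

Since $\vec{A}$ and $\vec{B}$ are in optimal position with $\vec{Z}$ and $I(t)$ is invariant, we have
\[
\sum_{i \in I(t)} \norm{\vec{a}_i - \vec{z}_{\sigma i}}^2 \geq \alpha, \qquad \sum_{i \in I(t)} \norm{\vec{z}_i - \vec{b}_{\sigma i}}^2 \geq \beta.
\]
Minkowski's inequality and \eqref{eq:radius} therefore give
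\[
\sum_{i \in I(t)} \norm{\vec{a}_i - \vec{b}_{\sigma i}}^2 \geq \big(\sqrt{\alpha} - \sqrt{\beta}\big)^2, \qquad
\sum_{i \in I(t)} \norm{\vec{a}'_i - \vec{b}_{i}}^2 \leq \big(\sqrt{\alpha - \theta r} + \sqrt{\beta}\big)^2.
\]
Match $\vec{A}'$ with $\vec{B}$ by the identity on $I(t)$ and by $\sigma$ elsewhere. This shows
\[
\delta(\vec{A},\vec{B})^2 - \delta(\vec{A}',\vec{B})^2 \geq \theta r - 4\sqrt{\alpha\beta}.
\]
If $r_B \leq r$, then $t \leq 2r$ and $\alpha\beta \leq 2\theta r\, e_B(2r)$. If $r_B > r$, then $\alpha, \beta \leq 2\theta r_B$. In both cases,
\[
4\sqrt{\alpha\beta} \leq 4\sqrt{2\theta r\, e_B(2r)} + 8\theta r_B\, \I\{r_B > r\}.
\]
By \eqref{eq:C2} we have $\E\, e_B(2r) \leq 2\varepsilon r$. So the first term has expectation at most $8r\sqrt{\theta\varepsilon} = \theta r/2$. Lemma \ref{lem:mean} gives $F_D(\vec{A}') \geq V(D)$, and \eqref{eq:repair} follows.

\paragraph*{\textbf{6}}
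Let $r^*$ be the maximum of $r_Y$ over the support of $R$. If $r_X > r^*$, then \eqref{eq:repair} with $D = R$ gives $g(X) \geq \theta r_X/2$. Hence
\[
\theta\, \E\big[r_X\, \I\{r_X > r^*\}\big] \leq 2\Delta.
\]
Next apply \eqref{eq:repair} with $D = Q$ to a matrix $\vec{Y}$ that attains $r^*$. The left side is zero because $Y$ is a mean partition of $Q$. Thus $\theta r^* \leq 32\Delta$, and so $\theta\,\E\max\{r_X, r_Y\} \leq 34\Delta$.

From now on, fix an optimal permutation $\sigma$ for each pair $(\vec{X}, \vec{Y})$, and put $\vec{d}_i = \vec{x}_i - \vec{y}_{\sigma i}$. By \eqref{eq:crossing}, every cut satisfies
\begin{equation}\label{eq:percut}
\E \sum_{i \text{ crossing}} \norm{\vec{d}_i}\,\norm{\vec{z}_i - \vec{z}_{\sigma i}} \leq 544\,\Delta.
\end{equation}

\paragraph*{\textbf{7}}
Put $i$ and $j$ in the same \emph{block} if $h^k_i$ and $h^k_j$ have the same sign for all $k$. In that case $h^i_j < 0$, because $h^i_i = -\tau_i$ is negative by \eqref{eq:gap}. So $\rho(i,j) \leq H$. A shortest path can be taken to have fewer than $\ell$ edges, and Cauchy--Schwarz gives $\norm{\vec{z}_i - \vec{z}_j}^2 \leq \ell H$.

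Let $\vec{C}$ be the matrix with rows $\vec{c}_i = \vec{z}_j$, where $j$ is the least index in the block of $i$. Then $\norm{\vec{z}_i - \vec{c}_i} \leq \sqrt{\ell H}$, and
\begin{equation}\label{eq:spread}
\big(\E\norm{\vec{X} - \vec{C}}^2\big)^{1/2} \leq \sqrt{V} + \ell\sqrt{H} \leq 629\,\ell\sqrt{V}.
\end{equation}
If $i$ and $j$ lie in different blocks, then $\norm{\vec{z}_i - \vec{z}_j}^2 \geq H/(12\ell)$ by \eqref{eq:C1} and \eqref{eq:gap}. In that case
\begin{equation}\label{eq:jump}
\norm{\vec{c}_i - \vec{c}_j} \leq \norm{\vec{z}_i - \vec{z}_j} + 2\sqrt{\ell H} \leq 8\ell\,\norm{\vec{z}_i - \vec{z}_j}.
\end{equation}

\paragraph*{\textbf{8}}
We have $V = \E\,\delta(X,Y)^2 = \E\sum_i \norm{\vec{d}_i}^2$, and therefore
\[
V = \E\sum_i \inner{\vec{d}_i, \vec{x}_i - \vec{c}_i} + \E\sum_i \inner{\vec{d}_i, \vec{c}_i - \vec{c}_{\sigma i}} - \E\sum_j \inner{\vec{x}_{\sigma^{-1} j} - \vec{y}_j,\, \vec{y}_j - \vec{c}_j}.
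\]
We estimate the three terms in turn.

Given $X$, the matrix with rows $\vec{y}_{\sigma i}$ is in optimal position with $\vec{X}$. By Lemma \ref{lem:mean}, its conditional expectation $\vec{N}$ satisfies $\norm{\vec{X} - \vec{N}}^2 \leq g(X)$. The first term equals $\E\inner{\vec{X} - \vec{N}, \vec{X} - \vec{C}}$, which is at most $629\,\ell\sqrt{V\Delta}$ by \eqref{eq:spread}.

A summand of the second term vanishes unless $i$ is crossing for one of the cuts $h^1, \ldots, h^\ell$. By \eqref{eq:percut} and \eqref{eq:jump}, the second term is at most $8\ell \cdot \ell \cdot 544\,\Delta$.

Given $Y$, the matrix with rows $\vec{x}_{\sigma^{-1} j}$ is in optimal position with $\vec{Y}$. Its conditional expectation is $\vec{Y}$ by Lemma \ref{lem:mean}. So the third term is zero.

Altogether,
\[
V \leq 629\,\ell\sqrt{V\Delta} + 4352\,\ell^2\Delta.
\]
If $\Delta < 10^{-6}\ell^{-2}V$, the right side would be less than $0.64\,V$. Hence $\Delta \geq 10^{-6}\ell^{-2}V$. \qed

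\subsection{Two Clusters}

\paragraph*{\textbf{1}}
The map $\vec{X} \mapsto x = (\vec{x}_1 - \vec{x}_2)/\sqrt{2}$ is an isometry from the real $(2 \times m)$-matrices with column sums one onto $\R^m$. It turns relabeling into a change of sign. Put $V = V(Q)$. By Lemma \ref{lem:mean}, every mean has the form $y = \E[sx]$, where the sign $s = s(x,y)$ satisfies $s\inner{x,y} \geq 0$. Consequently,
\[
\E_{x}|\inner{x,y}| = \norm{y}^2 = \E\norm{x}^2 - V.
\]
If this common value is zero, then $V(R) = 0$. Otherwise we rescale so that $\norm{y} = 1$ and $\E\norm{x}^2 = 1 + V$.

Let $b$ be the maximum of $\E_{y \sim R}|\inner{y,u}|$ over unit vectors $u$. Evaluating $F_R$ at $bu$ for a maximizer $u$ gives $V(R) \leq 1 - b^2$. It remains to show that $1 - b^2 \leq V/2$.

\paragraph*{\textbf{2}}
Suppose $V \geq 1$. From $1 = \E|\inner{x,y}| \leq b\,\E\norm{x} \leq b\sqrt{1+V}$ we get $1 - b^2 \leq V/(1+V) \leq V/2$.

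\paragraph*{\textbf{3}}
Suppose $V < 1$. Choose orthonormal coordinates in which $\E[xx^T]$ is diagonal, with entries $\eta_1 \geq \eta_2 \geq \cdots$. The functions $x^{(j)}/\sqrt{\eta_j}$ with $\eta_j > 0$ are orthonormal in $L^2(Q)$. For every mean $y$, Bessel's inequality applied to $s$ gives
\[
\sum_{\eta_j > 0} \big(y^{(j)}\big)^2/\eta_j \leq 1,
\]
and the remaining coordinates of $y$ vanish. Thus $p = \eta_1 - 1 \geq 0$. Put $q = V - p = \sum_{j \geq 2}\eta_j$ and $\beta = 1 - (y^{(1)})^2$.

If $q = 0$, then $\beta = 0$. Otherwise $(1-\beta)/(1+p) + \beta/q \leq 1$, which rearranges to $\beta\,(1 + p - q) \leq pq$. Since $p + q < 1$, we have $1 + p - q > 2p$. Hence $\beta \leq q/2 \leq V/2$ for every mean $y$. Taking the first basis vector for $u$ gives $b^2 \geq 1 - V/2$. \qed

\subsection{Proof of Corollary \ref{cor:orbit}}

Lemma \ref{lem:mean} and Appendix \ref{app:upper} remain valid word for word if $\S{X}$ is replaced by $\R^{\ell \times d}$. Put $\ell = |\Gamma|$ and let $\iota(x)$ be the matrix with rows $\gamma x$, $\gamma \in \Gamma$. If $\gamma_0 y$ is closest to $x$ in the orbit of $y$, then matching $\gamma x$ with $\gamma\gamma_0 y$ is optimal. So $\iota$ multiplies squared quotient distances by $\ell$.

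For any matrix $\vec{A}$ we have $F_{\iota Q}(\vec{A}) \geq \sum_i F_Q(\vec{a}_i) \geq \ell\, V(Q)$. Equality holds if $\vec{A}$ is the image of a mean. Thus $\iota$ maps means to means and multiplies the variation of every distribution by $\ell$. The assertion follows from the bound for $\iota Q$ and $\iota R$. \qed

\section{Proof of Theorem \ref{thm:limit}}\label{app:limit}

\paragraph*{\textbf{1}}
The first assertion follows from the definition of $\kappa_\ell$. We next show that
\begin{equation}\label{eq:telescope}
F_j(M) \leq V_j + \cdots + V_{k-1} \qquad \text{for } j < k \text{ and } M \in \S{F}^{(k)}.
\end{equation}
Let $n_i = \E_{X \sim Q_i}\norm{\vec{X}}^2$. By Lemma \ref{lem:mean}, every element of $\S{F}^{(i+1)}$ has squared norm $n_{i+1} = n_i - V_i$. Start from $\vec{W}_k = \vec{M}$. For $i = k-1, \ldots, j$, draw a partition from $Q_i$ independently, and let $\vec{W}_i$ be a representation of it in optimal position with $\vec{W}_{i+1}$. Lemma \ref{lem:mean} gives $\E[\vec{W}_i \mid \vec{W}_{i+1}] = \vec{W}_{i+1}$, so $\E\vec{W}_j = \vec{M}$. Hence $F_j(M) \leq \E\norm{\vec{W}_j - \vec{M}}^2 = n_j - n_k$, which is \eqref{eq:telescope}.

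\paragraph*{\textbf{2}}
Let $\S{U}_k$ be the closure of $\bigcup_{i > k} \S{F}^{(i)}$. By \eqref{eq:telescope} we have $F_k \leq T_k$ on $\S{U}_k$. So $\diam \S{U}_k \leq 2\sqrt{T_k}$ by \eqref{eq:triangle}, and $T_k \to 0$ by Theorem \ref{thm:contraction}. The nested compact sets $\S{U}_k$ therefore meet in a single partition $M_\infty$. This proves the second assertion.

\paragraph*{\textbf{3}}
A homogeneous sample has a unique mean \cite{JainHom}. For completeness, let $\vec{X}_1, \ldots, \vec{X}_n$ be representations at distance less than $\alpha_Z/4$ from $\vec{Z}$. For $\vec{P} \neq \vec{I}$ we have $\norm{\vec{X}_a - \vec{PX}_b} > \alpha_Z/2 > \norm{\vec{X}_a - \vec{X}_b}$. By Lemma \ref{lem:mean}, every mean is the average of matrices $\vec{P}_a\vec{X}_a$ whose variance
\[
\frac{1}{2n^2}\sum_{a,b}\norm{\vec{P}_a\vec{X}_a - \vec{P}_b\vec{X}_b}^2
\]
is minimal. This forces all $\vec{P}_a$ to be equal, so the mean is unique.

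If $64\,T_k < \alpha_{M_\infty}^2$, then $\S{F}^{(k+1)}$ is homogeneous by the second assertion. So $\S{F}^{(k+2)}$ is a singleton. All later sets equal this singleton, which is therefore $\{M_\infty\}$. \qed

\section{Proof of Proposition \ref{prop:ring}}\label{app:ring}

\paragraph*{\textbf{1}}
Index the data points by the integers modulo $2\ell$, and let $S$ be the cyclic shift on $\R^{2\ell}$. Let $u$ be a non-negative vector whose entries sum to one over the even positions and also over the odd positions. Then $u, S^2u, \ldots, S^{2\ell-2}u$ are the rows of a partition $X[u]$. The function $q(d) = \inner{u, S^du}$ is even and $2\ell$-periodic. We call $u$ \emph{admissible} if
\[
q(0) > q(1) > q(2) \quad \text{and} \quad q \text{ is non-increasing on } \{0, \ldots, \ell\}.
\]
If $u$ is admissible, then so is $u' = (u + Su)/2$. To see this, put $D(d) = q(d) - q(d+1)$. The corresponding differences for $u'$ are
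\[
D'(d) = \tfrac14\big(D(d-1) + 2D(d) + D(d+1)\big).
\]
Since $D(-1) = -D(0)$ and $D(\ell) = -D(\ell-1)$, we get $D'(d) \geq D(d)/4$ for $0 \leq d < \ell$.

\paragraph*{\textbf{2}}
By Lemma \ref{lem:mean}, two equally weighted partitions $X$ and $Y$ have variation $\delta(X,Y)^2/4$, and their means are exactly the midpoints of representations in optimal position.

Let $u$ be admissible. A row of $X[u]$ and a row of $X[Su]$ differ by an odd shift, and their inner product is largest exactly for the shifts $\pm 1$. So the optimal matchings are the two perfect matchings of a cycle of length $2\ell$. Hence the pair $\{X[u], X[Su]\}$ has variation $\frac{\ell}{4}\norm{u - Su}^2 > 0$ and mean partition set $\{X[u'], X[Su']\}$.

Starting from this pair, induction gives $\S{F}^{(k)} = \{X[u_k], X[Su_k]\}$ with $u_k = 2^{-k}(1+S)^k u$. Each of these sets has two elements and two means. It is therefore diverse by Part 3 of Appendix \ref{app:limit}. Each round multiplies the modulus of the $j$-th Fourier coefficient by $|\cos(\pi j/(2\ell))|$. Thus $u_k$ converges to the constant vector with entries $1/\ell$.

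\paragraph*{\textbf{3}}
The sample in the proposition belongs to the admissible vector $u = (1,1,0,\ldots,0)$. Parseval's identity gives
\[
V_k = \frac{\ell}{4}\norm{u_k - Su_k}^2 = 2\sum_{j=1}^{2\ell-1} \sin^2\frac{\pi j}{2\ell}\,\cos^{2k+2}\frac{\pi j}{2\ell}.
\]
The terms $j = 1$ and $j = 2\ell-1$ dominate as $k \to \infty$. This gives the stated limit of $V_{k+1}/V_k$. \qed

\section{Proof of Theorem \ref{thm:loss}}

\paragraph*{\textbf{1}}
Let $M \in \S{F}^{(k)}$. By \eqref{eq:telescope} and Theorem \ref{thm:contraction}, we have $F_0(M) \leq \min\{k, 10^6\ell^2\}\,V_0$. The first bound follows from \eqref{eq:triangle} and $V_0 \leq \lambda^2$.

\paragraph*{\textbf{2}}
Let $X_*$ be hard, and fix a representation with rows $\vec{z}_1, \ldots, \vec{z}_\ell$. These rows are mutually orthogonal. Let $J = \{i : \norm{\vec{z}_i} > 10\lambda\}$, and put $\vec{v}_i = \vec{z}_i/\norm{\vec{z}_i}$ for $i \in J$. Let $\S{K}$ be the set of all $\vec{A} \in \S{X}$ with
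\[
\norm{\vec{a}_i - \vec{z}_i} \leq 2\lambda \;\; (i \in J), \qquad
\norm{\vec{a}_j} \leq 12\lambda \;\; (j \notin J), \qquad
\inner{\vec{a}_j, \vec{v}_i} \leq 2\lambda \;\; (i \in J,\ j \neq i).
\]
The set $\S{K}$ is convex and is invariant under permutations that fix $J$ pointwise. If $\vec{A}, \vec{B} \in \S{K}$ and $\vec{P}$ moves some $i \in J$, then for some $j \neq i$,
\begin{equation}\label{eq:far}
\norm{\vec{A} - \vec{PB}} \geq \inner{\vec{a}_i - \vec{b}_j, \vec{v}_i} > 10\lambda - 2\lambda - 2\lambda = 6\lambda.
\end{equation}

\paragraph*{\textbf{3}}
We show by induction that every element of $\S{F}^{(k)}$ has a representation in $\S{K}$. For $k = 1$ this follows from $\delta(M, X_*) \leq 2\lambda$ and the orthogonality of the $\vec{z}_i$.

Let $M \in \S{F}^{(k+1)}$. We have $\diam \S{F}^{(k)} \leq 2\lambda$ and $V_k \leq \lambda^2$. So \eqref{eq:triangle} gives $\delta(X,M) \leq 3\lambda$ for all $X \in \S{F}^{(k)}$. Put all these partitions in optimal position with $\vec{M}$. After a common relabeling, one of their representations lies in $\S{K}$. Each of the others is within $6\lambda$ of it and has the form $\vec{PB}$ with $\vec{B} \in \S{K}$. By \eqref{eq:far}, the permutation $\vec{P}$ fixes $J$ pointwise, so $\vec{PB} \in \S{K}$. Their average $\vec{M}$ then lies in $\S{K}$ as well.

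Since all entries are non-negative, a matrix $\vec{A} \in \S{K}$ satisfies $\norm{\vec{a}_j - \vec{z}_j}^2 \leq \norm{\vec{a}_j}^2 + \norm{\vec{z}_j}^2 \leq 244\lambda^2$ for $j \notin J$. Each row in $J$ contributes at most $4\lambda^2$. Hence $L(M)^2 \leq 244\,\ell\lambda^2$, which proves the second bound.

\paragraph*{\textbf{4}}
For the first example, apply Appendix \ref{app:ring} to the vector $u$ with entries $(1 + \cos(\pi j/\ell))/\ell$. It is admissible because $q(d) = (2 + \cos(\pi d/\ell))/\ell$. Take the sample $\{X[u], X[Su]\}$ and the ground-truth $X_* = X[u]$. Then
\[
\lambda^2 = \ell\,\big(q(0) - q(1)\big) = 1 - \cos\frac{\pi}{\ell} \leq \frac{\pi^2}{2\ell^2}, \qquad
L(M_\infty)^2 = \frac{1}{\ell}\sum_{j=0}^{2\ell-1}\cos^2\frac{\pi j}{\ell} = 1.
\]

\paragraph*{\textbf{5}}
For the second example, let $m = \ell + 1$. The sample consists of all hard partitions into one pair and $\ell - 1$ singletons, and $X_*$ is one of them. Any two of these have representations that differ in at most two columns. So $0 < \lambda \leq 2$.

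Permutations of the data points are isometries of $\S{P}$ that preserve the sample. They therefore preserve every $\S{F}^{(k)}$ and fix $M_\infty$. So every rearrangement of a row of $\vec{M}_\infty$ is again a row. A non-constant vector in $\R^{\ell+1}$ has at least $\ell + 1$ rearrangements, but there are only $\ell$ rows. Thus all rows are constant.

The indicator vector of a cluster of size $c$ has squared distance at least $c - c^2/m$ from every constant vector. Summing over the clusters of $X_*$ gives
\[
L(M_\infty)^2 \geq \ell + 1 - \frac{\ell + 3}{\ell + 1} \geq \ell - 1 \geq \frac{\ell-1}{4}\,\lambda^2.
\]
This completes the proof. \qed

\end{appendix}

\end{document}
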